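# Tight Bounds on Data Subset Selection for Radial Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for the radial basis function (*RBF*) loss is a weighted subset of the data that preserves the Gaussian sum at every query up to a factor $1\pm\varepsilon$. For data in the unit ball of $\mathbb R^d$ and queries of norm at most $R$, Tukan et al. (2023) gave coresets of size $e^{O(R^2)}\,\mathrm{poly}(d)/\varepsilon^2$. Discrepancy methods give $e^{O(R)}\sqrt d/\varepsilon$. We determine the optimal size up to a factor $2^{O(d)}$ for all $R$ and $\varepsilon$. In fixed dimension, with $\lambda=\ln(1/\varepsilon)$, it is $\Theta((R\lambda)^{d/2})$ for $\lambda\le R$ and $\Theta((\lambda/\ln(e\lambda/R))^d)$ for $\lambda\ge R$. A deterministic algorithm attains this size in time linear in the number of points. With no restriction on the dimension, we determine the logarithm of the optimal size up to an absolute constant factor. The construction also extends to RBF networks of any width.

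## 1 Introduction

A radial basis function neural network (*RBFNN*) with centers $c_1,\dots,c_L\in\mathbb R^d$ and output weights $\alpha_1,\dots,\alpha_L$ maps an input $p$ to $\sum_i\alpha_ie^{-\|p-c_i\|^2}$. Its squared loss on a data set expands into weighted Gaussian sums over the data. A small subset that preserves these sums can therefore stand in for the data during training.

**Coresets.** Let $P$ be a finite subset of the unit ball with weights $w$. We seek a reweighted subset that approximates $\sum_pw(p)e^{-\|p-x\|^2}$ within a factor $1\pm\varepsilon$ for all $\|x\|\le R$. The main theorem of Tukan et al. [1] states that, with probability $1-\delta$, sensitivity sampling produces such a subset of size
$$O\!\left(\frac{e^{12R^2}R^2d^{1.5}}{\varepsilon^2}\Big(R^2+\log d+\log\frac1\delta\Big)\right).$$

**The cost of relative error.** A distant query can make the sum exponentially small, and it can give almost all of the mass to points of tiny weight. For this reason, converting an additive guarantee into a relative one loses a factor exponential in $R$.

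**The aim of this paper is to find the true size of these coresets as a joint function of $d$, $R$ and $\varepsilon$.**

### 1.1 Our Contributions

Let $N(d,R,\varepsilon)$ be the smallest size that suffices for every weighted input. Throughout, $R\ge1$, $0<\varepsilon\le\frac12$, and
$$\lambda=\ln\frac1\varepsilon,\qquad \tau=\lambda+\min\{d,R\},\qquad 
\kappa=\begin{cases}\sqrt{R\tau}&\text{if }\tau\le R,\\ \tau/\ln(e\tau/R)&\text{if }\tau>R.\end{cases}\tag{1}$$

(i) We prove that $N^{1/d}=\Theta(1+\kappa/d)$, with absolute constants; see Theorem 3.7(a). In each fixed dimension, the upper and lower bounds match with no logarithmic loss.

(ii) We determine $1+\ln N$ up to an absolute constant factor for all $d,R,\varepsilon$; see Theorem 3.7(b). For constant $\varepsilon$ it is $\Theta(d\ln(1+R/d))$. The size is then subexponential in $R$ exactly when $d=o(R)$.

(iii) We give a deterministic construction that attains the bound in (i); see Algorithm 1.

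(iv) We obtain a single subset for RBFNNs of all widths, and remove the factor $L$ that [1] loses on the quadratic term of the loss; see Section 4.

### 1.2 Related Work

Additive-error coresets for kernel densities were developed through discrepancy by Phillips and Tai [2], Karnin and Liberty [3], Tai [4], and Bozzai and Rothvoss [5].

After reweighting, the RBF loss is the denominator of softmax attention. For that problem, the bounds of Liberty, Andoni and Kleiner [6] and of Cohen [7] give size $e^{O(R)}\sqrt d/\varepsilon$. The fixed-dimension bound in [7] is still exponential in $R$. Chen et al. [8] give nearly tight streaming space bounds, with a per-query guarantee, in two high-dimensional regimes.

In low dimension, a folklore construction combines Taylor expansion, as in the fast Gauss transform [9], with Carathéodory's theorem (see [10] for its use in coresets). This is our upper bound when $\tau>R$, and there only the matching lower bound is new. For fixed $d$ and $\lambda\le R$, the bounds compare as follows.

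| Method | Size |
|---|---|
| Sensitivity sampling [1] | $e^{O(R^2)}/\varepsilon^2$ |
| Discrepancy [3, 6, 7] | $e^{O(R)}/\varepsilon$ |
| One Taylor expansion (folklore) | $O(R^d)$ |
| **This paper** | $\Theta\big((R\ln\frac1\varepsilon)^{d/2}\big)$ |

**On the origin of the tools.** The exponent $d/2$ is that of Dudley's approximation of convex bodies in $\mathbb R^{d+1}$ [11]. To our recollection it also occurs, at fixed accuracy, in work of Sui and Zhang on the approximation rank of attention matrices, which is a different quantity (see the discussion in [7]).

Our cells are a functional version of Macbeath regions, whose overlap property goes back to Ewald, Larman and Rogers [12]. The idea of counting such regions through polarity and the Mahler volume is due to Arya, da Fonseca and Mount [13]. Explicit inverses of Gaussian Toeplitz matrices, which enter our lower bound, are classical [14]. We prove the versions we need.

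The new step in the upper bound is to place these regions in the *query* space, adapted to the logarithm of the loss. On each region, a few linear constraints then force a relative approximation.

## 2 Preliminaries

Let $B(t)$ be the closed Euclidean ball of radius $t$ about the origin, and let $\omega_d$ be the volume of $B(1)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and absolute. For a matrix, $\|G\|_\infty$ is the largest absolute row sum and $\operatorname{cond}(G)=\|G\|_\infty\|G^{-1}\|_\infty$. Both are multiplicative under tensor products. Put $f(p,x)=e^{-\|p-x\|^2}$.

**Definition 2.1 (RBF $\varepsilon$-coreset [1]).** Let $P\subset B(1)$ be finite and nonempty, and let $w:P\to(0,\infty)$. A function $v:P\to[0,\infty)$ is an $\varepsilon$-coreset for radius $R$ if
$$\Big|\sum_p(v(p)-w(p))f(p,x)\Big|\le\varepsilon\sum_pw(p)f(p,x)\qquad\text{for all }x\in B(R).$$
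Its size is the size of its support. The number $N=N(d,R,\varepsilon)$ is the supremum, over $(P,w)$, of the smallest such size.

**Exponential sums.** Put $r=2R$ and
$$Z_v(\xi)=\sum_pv(p)e^{-\|p\|^2}e^{\langle p,\xi\rangle}.$$
Then $\sum_pv(p)f(p,x)=e^{-\|x\|^2}Z_v(2x)$. So $v$ is an $\varepsilon$-coreset exactly when $|Z_v-Z_w|\le\varepsilon Z_w$ on $B(r)$. The function $\ln Z_w$ is smooth, convex and $1$-Lipschitz.

**Moment matching.** We say that $v$ *matches* $w$ on a set $\mathcal T$ of functions if $\sum_pv(p)\chi(p)=\sum_pw(p)\chi(p)$ for all $\chi\in\mathcal T$. By Carathéodory's theorem, some matching $v\ge0$ has size at most $|\mathcal T|$; see Appendix A.

**Cells.** When $\tau\le R$, define
$$\Phi(\xi)=\ln Z_w(\xi)+\frac{\|\xi\|^2}{2r},\qquad 
M(\xi)=\{h:\Phi(\xi+h)+\Phi(\xi-h)-2\Phi(\xi)\le\tau\}.$$
The second difference here is convex and even in $h$. It lies between $\|h\|^2/r$ and $2\|h\|+\|h\|^2/r$. Hence $M(\xi)$ is a symmetric convex body, and
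$$B(\tau/3)\subseteq M(\xi)\subseteq B(\sqrt{r\tau}).\tag{2}$$
The lattice $\Lambda=\frac{\tau}{12\sqrt d}\mathbb Z^d$ has covering radius $\tau/24$, so
$$\mathbb R^d=\Lambda+B(\tau/24),\qquad B(\tau/24)\subseteq\tfrac18M(\xi)\quad\text{for every }\xi.\tag{3}$$

## 3 Method

> **Algorithm 1:** $\mathrm{Coreset}(P,w,R,\varepsilon)$
>
> 1. If $\tau>R$, let $\mathcal T$ consist of the functions $p\mapsto p^\nu f(p,0)$ for all multi-indices $|\nu|<\lceil12\kappa\rceil$, and go to Line 5.
> 2. Scan $\Lambda\cap B(2r)$. Keep a point unless it lies in $\xi_i+\frac18M(\xi_i)$ for a previously kept point $\xi_i$. Call the kept points $\xi_1,\dots,\xi_J$, and put $M_j=M(\xi_j)$.
> 3. For each $j$, choose a maximal set $V_j\subseteq\Lambda\cap M_j$ in which no two distinct points differ by an element of $\frac14M_j$.
> 4. Let $\mathcal T$ contain, for each $j$, the functions $p\mapsto p^\nu f(p,\xi_j/2)$ for $|\nu|<\lceil4\tau\rceil$, and the functions $p\mapsto f(p,(\xi_j+h)/2)$ for $h\in V_j$.
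> 5. Return a $v\ge0$ of size at most $|\mathcal T|$ that matches $w$ on $\mathcal T$.

**Overview of Algorithm 1.** Line 2 covers the query ball by cells on which $\ln Z_w$ is within $\tau$ of an affine function. The cells depend on the data and may be long and thin. Line 4 imposes two kinds of constraints for each cell. The first kind fixes a Taylor polynomial of $Z_v$ at the center. The second fixes $Z_v$ at points surrounding the center, which by convexity bounds the Taylor remainder for every nonnegative $v$. Line 5 satisfies the constraints of all cells at once, so errors do not accumulate over cells.

### 3.1 Analysis

#### 3.1.1 Lower bound on the coreset size

All of our lower bounds come from one criterion.

**Lemma 3.1.** Let $P\subset B(1)$ be finite, and let $G=(e^{-R\|p-p'\|^2})_{p,p'\in P}$. If $\operatorname{cond}(G)<1/\varepsilon$, then $N\ge|P|$.

*Proof.* Take $w(p)=e^{-(R-1)\|p\|^2}$. For $p'\in P$, the query $Rp'$ lies in $B(R)$ and satisfies
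$$w(p)f(p,Rp')=e^{(R-R^2)\|p'\|^2}G_{p'p}.$$
Let $v$ be an $\varepsilon$-coreset, and put $u(p)=v(p)/w(p)-1$. These queries give $\|Gu\|_\infty\le\varepsilon\|G\|_\infty$. Hence $\|u\|_\infty\le\varepsilon\operatorname{cond}(G)<1$, and no $v(p)$ is zero. ∎

The proof does not use $v\ge0$, so the lower bounds also hold when negative coreset weights are allowed. Appendix B applies the criterion to packings, grids and products of simplices, with the following results.

**Lemma 3.2.**

(a) $N\ge(R/(4d'))^{d'/2}$ for every integer $1\le d'\le d$.

(b) $N\ge(\sqrt{R\lambda}/(3d))^d$.

(c) $N\ge(k+1)^d$ for every integer $k\ge2R/d$ with $dk\ln(36dk/R)\le\lambda$.

(d) $N\ge(m+1)^j$ for all positive integers $j,m$ with $jm\le d$ and $j\ln(1+jm/R)\le\lambda$.

**Theorem 3.3.** $N\ge(\kappa/(720d))^d$.

#### 3.1.2 Coresets that match the lower bound

The first lemma bounds the number of cells, whatever the data. The second shows that the constraints of a cell suffice on that cell. All remaining proofs for this section are in Appendix B.

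**Lemma 3.4 (Covering).** If $\tau\le R$, the sets $\xi_j+\frac14M_j$ cover $B(r)$, and $J\le(CR/\tau)^{d/2}$.

**Lemma 3.5 (Local approximation).** If $\tau\le R$ and $v\ge0$ matches $w$ on $\mathcal T$, then $|Z_v-Z_w|\le\varepsilon Z_w$ on each set $\xi_j+\frac14M_j$.

**Theorem 3.6 (Coreset for RBF).** The set $\mathcal T$ in Algorithm 1 has at most $(C(1+\kappa/d))^d$ elements, and every $v\ge0$ that matches $w$ on $\mathcal T$ is an $\varepsilon$-coreset. For fixed $d$, the algorithm uses $|P|\cdot\mathrm{poly}(R,\lambda)$ real arithmetic operations and evaluations of $\exp$ and $\ln$.

To state the main theorem, put
$$H(s)=d\ln(1+s/d)+s\ln(1+d/s).$$

**Theorem 3.7 (Optimal size).** For all $d\ge1$, $R\ge1$ and $0<\varepsilon\le\frac12$, with $\kappa$ as in (1),
$$\text{(a)}\qquad \big(c(1+\kappa/d)\big)^d\le N(d,R,\varepsilon)\le\big(C(1+\kappa/d)\big)^d,$$
$$\text{(b)}\qquad 1+\ln N(d,R,\varepsilon)\asymp\min\{R+\lambda,\ H(\kappa)\}.$$
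In particular, with constants depending only on $d$,
$$N(d,R,\varepsilon)=\begin{cases}\Theta_d\big((R\lambda)^{d/2}\big)&\text{if }\lambda\le R,\\[2pt] \Theta_d\big((\lambda/\ln(e\lambda/R))^d\big)&\text{if }\lambda\ge R.\end{cases}$$

## 4 Radial Basis Function Networks

Let $y:P\to\mathbb R$ be labels. For a network $\phi(p)=\sum_{i=1}^L\alpha_if(p,c_i)$, write
$$\bar\phi(p)=\sum_i|\alpha_i|f(p,c_i),\qquad \operatorname{cost}_v(\phi)=\sum_pv(p)(y(p)-\phi(p))^2.$$
As in [1], we expand the square and split the labels into positive and negative parts $y^\pm$.

**Theorem 4.1.** There is a $v\ge0$ of size at most $C^dN(d,2R,\varepsilon)$ such that, for every $L$, all real $\alpha_i$ and all $c_i\in B(R)$,
$$|\operatorname{cost}_v(\phi)-\operatorname{cost}_w(\phi)|\le\varepsilon\sum_pw(p)\big(2|y(p)|\bar\phi(p)+\bar\phi(p)^2\big).$$
In the worst case, this guarantee requires size at least $N(d,2R,\varepsilon)$.

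*Proof.* We have
$$\operatorname{cost}_v(\phi)=\sum_pvy^2-2\sum_i\alpha_i\sum_pv\,(y^+-y^-)f(p,c_i)+\sum_{i,j}\alpha_i\alpha_j\sum_pv\,f(p,c_i)f(p,c_j),$$
and
$$f(p,c)f(p,c')=e^{2\langle c,c'\rangle}e^{-\|p\|^2}f(p,c+c').\tag{4}$$
For each nonzero $a\in\{y^+,y^-,e^{-\|\cdot\|^2}\}$, let $\mathcal T_a$ be the set from Theorem 3.6 for radius $2R$ and the weights $aw$ on their support. Choose $v\ge0$ that matches $w$ on $y^2$ and on all products $a\chi$ with $\chi\in\mathcal T_a$. Carathéodory's theorem and Theorem 3.7(a) give the stated size.

Each $av$ is now an $\varepsilon$-coreset of $aw$ for radius $2R$. So the first term of the cost is preserved exactly, and every nonnegative Gaussian sum in the other two terms is preserved within $1\pm\varepsilon$. The triangle inequality gives the error bound.

For the last claim, take $y=0$ and $L=1$. By (4), the guarantee says that $e^{-\|p\|^2}v$ is an $\varepsilon$-coreset of $e^{-\|p\|^2}w$ for radius $2R$. ∎

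When all $\alpha_i\ge0$, the proof preserves the quadratic term $\sum_pw(p)\phi(p)^2$ within $1\pm\varepsilon$. The corresponding factor in [1] is $L(1+\varepsilon)$.

## 5 Advantages and Limits of the Method

**One subset for all widths.** The subset in Theorem 4.1 does not depend on the network, and its construction has no failure probability. In fixed dimension its size is polynomial in $R$ and $\ln(1/\varepsilon)$.

**Limits.** The running time of Algorithm 1 is exponential in $d$. Theorem 3.7(b) does not identify the constant in the exponent, so it does not replace the sharper high-dimensional estimates of [6, 7, 8] in their regimes. As in [1], the error in Theorem 4.1 is relative to the sizes of the terms of the loss, and not to the loss itself.

## 6 Conclusion and Future Work

We have found the worst-case size of RBF coresets up to a constant factor in each fixed dimension, and its logarithm up to a constant factor in all dimensions. The main question left is how far the gap $2^{O(d)}$ can be narrowed. Our hard inputs also use weights that vary by a factor of up to $e^{R-1}$, and it would be useful to know how the size depends on this ratio. We have not studied the Laplacian loss or run experiments.

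## Appendix A. Tools for the Coreset Constructions

**Fact A.1 (Carathéodory).** For any set $\mathcal T$ of $m$ functions, some $v\ge0$ of size at most $m$ matches $w$ on $\mathcal T$. Given the function values, it can be found in $O(|P|m^3)$ operations.

Indeed, any $m+1$ of the vectors $(\chi(p))_{\chi\in\mathcal T}$ are linearly dependent. Move their weights along a dependence until one weight vanishes, and repeat.

**Fact A.2 (Rogers–Shephard [15]).** Every convex body $K\subset\mathbb R^d$ satisfies $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$.

**Fact A.3 (Bourgain–Milman [16]).** There is an absolute $c_0>0$ such that every origin-symmetric convex body $M\subset\mathbb R^d$ and its polar $M^\circ$ satisfy $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge c_0^d\omega_d^2$.

The next bound is the standard Hilbert-space sampling argument; compare [7, Theorem 3.7].

**Lemma A.4.** $N\le\lceil e^{8R}/\varepsilon^2\rceil$.

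*Proof.* Let $\psi(z)=\bigoplus_{l\ge0}z^{\otimes l}/\sqrt{l!}$. Then $e^{\langle p,\xi\rangle}=\langle\psi(\sqrt r\,p),\psi(\xi/\sqrt r)\rangle$, and both vectors have norm at most $e^{r/2}$ for $p\in B(1)$ and $\xi\in B(r)$.

Draw $m$ independent points with probabilities $w(p)e^{-\|p\|^2}/Z_w(0)$. The empirical mean of $\psi(\sqrt r\,p)$ has mean squared error at most $e^r/m$. So for some sample, the empirical mean of $e^{\langle p,\xi\rangle}$ is within $e^r/\sqrt m$ of $Z_w(\xi)/Z_w(0)$ on all of $B(r)$. This ratio is at least $e^{-r}$, so the relative error is at most $e^{4R}/\sqrt m$. ∎

## Appendix B. Proofs of the Main Theorems

### B.1 Proof of Lemma 3.2

**Part (a).** Let $P$ be a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{d'}\subseteq\mathbb R^d$, with $\delta=2\sqrt{d'/R}$. Comparing volumes gives $|P|\ge\delta^{-d'}$. It also shows that, for $j\geq1$, at most $(2j+3)^{d'}\le5^{jd'}$ points lie within distance $(j+1)\delta$ of a given point. Each off-diagonal row sum of $G$ is therefore at most
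$$\sum_{j\ge1}5^{jd'}e^{-4d'j^2}\le\sum_{j\ge1}(5e^{-4})^j<\tfrac19 .$$
Thus $\operatorname{cond}(G)\le\frac{10}9\cdot\frac98<1/\varepsilon$, and Lemma 3.1 applies.

**The grid.** For an integer $k\ge1$, let $P=\frac1{k\sqrt d}\{0,\dots,k\}^d$. Then $G=T^{\otimes d}$, where
$$T_{is}=q^{(i-s)^2/2}\quad(0\le i,s\le k),\qquad q=e^{-\beta},\qquad\beta=\frac{2R}{dk^2}.$$
Fix $j\in\{0,\dots,k\}$ and define
$$\Pi(z)=\prod_{i=1}^{k-j}(1-q^iz)\prod_{i=1}^{j}(1-q^i/z)=\sum_{l=-j}^{k-j}b_lz^l.$$
For $s\in\{0,\dots,k\}$,
$$\sum_lb_lq^{-l^2/2}\,T_{j+l,s}=q^{(j-s)^2/2}\,\Pi(q^{j-s}).$$
The right side is $0$ for $s\ne j$ and is $\Pi(1)>0$ for $s=j$. So $T$ is invertible, and row $j$ of $T^{-1}$ has absolute sum
$$\frac1{\Pi(1)}\sum_l|b_l|\,q^{-l^2/2}.\tag{5}$$

**Part (b).** Let $E=\prod_{i\ge1}(1-q^i)$. Then $\Pi(1)\ge E^2$, and
$$\ln\frac1E=\sum_{m\ge1}\frac1{m(e^{\beta m}-1)}\le\frac{\pi^2}{6\beta}.$$
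By Euler's identity, the coefficient of $z^a$ in $\prod_{i\ge1}(1+q^iz)$ equals $q^{a(a+1)/2}/\prod_{i=1}^a(1-q^i)$, which is at most $q^{a(a+1)/2}/E$. Since $(a-a')^2\le a^2+a'^2$ for $a,a'\ge0$,
$$\sum_l|b_l|q^{-l^2/2}\le E^{-2}\sum_{a,a'\ge0}q^{[a(a+1)+a'(a'+1)-(a-a')^2]/2}\le E^{-2}(1-\sqrt q)^{-2}.$$
Also $\|T\|_\infty\le1+2\sum_{s\ge1}q^{s/2}\le(1-\sqrt q)^{-2}$, and $(1-\sqrt q)^{-1}\le1+2/\beta\le e^{2/\beta}$. By (5),
$$\operatorname{cond}(T)\le E^{-4}(1-\sqrt q)^{-4}\le e^{15/\beta}.$$
Take $k=\lfloor\sqrt{R\lambda}/(3d)\rfloor$. If $k=0$, the claim follows from $N\ge1$. Otherwise $\ln\operatorname{cond}(G)\le15d^2k^2/(2R)<\lambda$, so $N\ge(k+1)^d$.

**Part (c).** Here $\beta k\le1$, so $1-q^i\ge\beta i/2$ for $i\le k$. Hence
$$\Pi(1)\ge(\beta/2)^kj!\,(k-j)!\ge(\beta/4)^kk!\ge\Big(\frac{\beta k}{4e}\Big)^k.$$
Moreover $\sum_l|b_l|\le2^k$, $q^{-l^2/2}\le e^{k/2}$ for $|l|\le k$, and $\|T\|_\infty\le k+1\le2^k$. By (5),
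$$\operatorname{cond}(T)\le\Big(\frac{16e^{3/2}}{\beta k}\Big)^k<\Big(\frac{36dk}R\Big)^k.$$
The hypothesis now gives $\operatorname{cond}(G)<1/\varepsilon$.

**Part (d).** A regular simplex with $m+1$ vertices and edge length $\sqrt2$ fits in the unit ball of $\mathbb R^m$. Let $P$ be the product of $j$ copies of its vertex set, scaled by $j^{-1/2}$. Then $P\subset B(1)$ and $G=T^{\otimes j}$, where now $q=e^{-2R/j}$ and
$$T=(1-q)I+q\mathbf 1\mathbf 1^{\top},\qquad T^{-1}=\frac1{1-q}\Big(I-\frac q{1+mq}\mathbf 1\mathbf 1^{\top}\Big).$$
Thus $\operatorname{cond}(T)=1+2m/(e^{2R/j}-1)<1+jm/R$, and Lemma 3.1 applies. ∎

### B.2 Proof of Theorem 3.3

We have $\max\{d,\lambda\}\ge\tau/2$. So Lemma 3.2(a) with $d'=d$ and Lemma 3.2(b) give
$$N^{1/d}\ge\frac{\sqrt{R\max\{d,\lambda\}}}{3d}\ge\frac{\sqrt{R\tau}}{5d}.\tag{6}$$
This settles the case $\tau\le R$. Suppose $\tau>R$, so that $\kappa\le\tau$, and put $k=\lfloor\kappa/(36d)\rfloor$.

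- If $k=0$, then $N^{1/d}\ge1>\kappa/(36d)$.
- If $1\le k<2R/d$, then $\kappa<72dk<144R\le144\sqrt{R\tau}$, and (6) suffices.
- Otherwise $k\ge\max\{1,2R/d\}$. Then $\tau\ge36d$, and
$$dk\ln\frac{36dk}R\le\frac\kappa{36}\ln\frac\tau R\le\frac\tau{36}\le\tau-d\le\lambda.$$
Lemma 3.2(c) gives $N^{1/d}\ge k+1>\kappa/(36d)$. ∎

### B.3 Proof of Lemma 3.4

Every $\xi\in B(r)$ is within $\tau/24$ of a point of $\Lambda\cap B(2r)$, and that point lies in some $\xi_j+\frac18M_j$. By (3), $\xi\in\xi_j+\frac14M_j$.

To bound $J$, we construct $J$ disjoint sets in $\mathbb R^{2d}$ and compare volumes. Write
$$\Psi_\xi(h)=\Phi(\xi+h)-\Phi(\xi)-\langle\nabla\Phi(\xi),h\rangle.$$
This function is convex and nonnegative, it vanishes at $0$, and $M(\xi)=\{h:\Psi_\xi(h)+\Psi_\xi(-h)\le\tau\}$.

**Step 1: shrunken cells are disjoint.** By convexity, $\Psi_\xi\le\tau/2$ on $\frac12M(\xi)$. For $u,h\in\frac14M(\xi)$, the second difference of $\Phi$ at $\xi+u$ with increment $h$ is therefore
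$$\Psi_\xi(u+h)+\Psi_\xi(u-h)-2\Psi_\xi(u)\le\tau.$$
In other words,
$$\zeta\in\xi+\tfrac14M(\xi)\quad\Longrightarrow\quad M(\xi)\subseteq4M(\zeta).\tag{7}$$
If $\zeta\in\xi+\frac1{16}M(\xi)$, then (7) gives $\xi\in\zeta+\frac14M(\zeta)$. A second use of (7) then gives $M(\zeta)\subseteq4M(\xi)$.

Put $\eta=1/136$. Suppose that $i<j$ and that $\zeta$ lies in both $\xi_i+\eta M_i$ and $\xi_j+\eta M_j$. Then $M_j\subseteq4M(\zeta)\subseteq16M_i$. So $\xi_j-\xi_i\in17\eta M_i=\frac18M_i$, contrary to Line 2. Hence the sets $\xi_j+\eta M_j$ are pairwise disjoint.

**Step 2: a small cell has many approximate slopes.** Define the closed convex set
$$K_j=\{g:\langle g,h\rangle\le\Phi(\xi_j+h)-\Phi(\xi_j)+\tau\ \text{ for all }h\in\mathbb R^d\}.$$
It contains $\nabla\Phi(\xi_j)$. Since $\|\xi_j\|\le2r$ and $\tau\le r/2$, the right side is at most $r+\frac52r+\frac12r=4r$ when $\|h\|=r$. Hence $K_j\subseteq B(4)$.

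Let $h\in\partial M_j$. After replacing $h$ by $-h$ if necessary, $\Psi_{\xi_j}(h)\ge\tau/2$. Then
$$t\tau/2\le\Psi_{\xi_j}(th)+\tau\qquad\text{for all }t\in\mathbb R,$$
by nonnegativity for $t\le1$ and by convexity for $t\ge1$. The Hahn–Banach theorem, with the convex majorant $\Psi_{\xi_j}+\tau$, gives a vector $g$ with $\langle g,h\rangle=\tau/2$ and $\nabla\Phi(\xi_j)+g\in K_j$. In particular $\pm g\in K_j-K_j$.

So the support function of $K_j-K_j$ is at least $\tau/2$ on $\partial M_j$, where that of $M_j^\circ$ equals $1$. It follows that $K_j-K_j\supseteq\frac\tau2M_j^\circ$. By Facts A.2 and A.3, the pairwise disjoint sets $W_j=(\xi_j+\eta M_j)\times K_j$ satisfy
$$\operatorname{vol}(W_j)\ge(c_0\eta\tau/8)^d\,\omega_d^2.\tag{8}$$

**Step 3: the union is small.** Fix $g\in B(4)$. The function $\Phi-\langle g,\cdot\rangle$ is $(1/r)$-strongly convex; let $\zeta_g$ be its minimizer. If $g\in K_j$, then taking $h=\zeta_g-\xi_j$ shows that its value at $\xi_j$ exceeds the minimum by at most $\tau$. So $\|\xi_j-\zeta_g\|\le\sqrt{2r\tau}$.

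By (2), the slice of $\bigcup_jW_j$ at $g$ therefore lies in $\zeta_g+B(2\sqrt{r\tau})$. Fubini's theorem gives
$$\operatorname{vol}\Big(\bigcup_jW_j\Big)\le(8\sqrt{r\tau})^d\,\omega_d^2.$$
Comparing with (8), we get $J\le(64/(c_0\eta))^d(r/\tau)^{d/2}$. ∎

### B.4 Proof of Lemma 3.5

Fix $j$, and write $M=M_j$, $V=V_j$ and $k=\lceil4\tau\rceil$.

**The points of $V$ surround the center.** Let $h\in M$. By (3), some $z\in\Lambda$ satisfies $z-\frac78h\in\frac18M$. Then $z\in M$ and $h-z\in\frac14M$. By maximality of $V$, we have $z\in V+\frac14M$. Thus $M\subseteq V+\frac12M$, and comparing support functions gives
$$\tfrac12M\subseteq\operatorname{conv}V.\tag{9}$$

**Both sums are bounded on $\frac12M$.** Put $g=\nabla\ln Z_w(\xi_j)$. For $u\in\{v,w\}$, define
$$A_u(h)=\frac{e^{-\langle g,h\rangle}Z_u(\xi_j+h)}{Z_w(\xi_j)}=\sum_p\pi_u(p)e^{\langle p-g,h\rangle},\qquad \pi_u(p)=\frac{u(p)e^{-\|p\|^2+\langle p,\xi_j\rangle}}{Z_w(\xi_j)}\ge0.$$
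Convexity of $\ln Z_w$ gives $A_w\ge1$ everywhere. For $h\in M$ we have $A_w(h)A_w(-h)\le e^\tau$, and hence $A_w(h)\le e^\tau$.

The second kind of constraint in Line 4 gives $A_v=A_w$ on $V$. Since $A_v$ is convex, (9) implies $A_v\le e^\tau$ on $\frac12M$.

**The Taylor remainder.** By the first kind of constraint, $\pi_v$ and $\pi_w$ give the same sum to every polynomial in $p$ of degree less than $k$. For every real $t$,
$$\Big|e^t-\sum_{l<k}\frac{t^l}{l!}\Big|\le2^{-k}\sum_{l\ge k}\frac{|2t|^l}{l!}\le2^{-k}(e^{2t}+e^{-2t}).$$
Let $h\in\frac14M$, and apply this with $t=\langle p-g,h\rangle$. We obtain
$$|A_v(h)-A_w(h)|\le2^{-k}\sum_{u\in\{v,w\}}\big(A_u(2h)+A_u(-2h)\big)\le4e^\tau2^{-4\tau}\le e^{1-\tau}\le\varepsilon,$$
where the last two steps use $\tau\ge1+\lambda$. Since $A_w(h)\ge1$, the error is at most $\varepsilon A_w(h)$. ∎

### B.5 Proof of Theorem 3.6

**The case $\tau\le R$.** Lemmas 3.4 and 3.5 show that every matching $v\ge0$ is an $\varepsilon$-coreset.

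The sets $h+\frac18M_j$ for $h\in V_j$ are disjoint and lie in $\frac98M_j$, so $|V_j|\le9^d$. The assumption $\tau\le R$ forces $d<R$, and hence $\tau\ge d$. Therefore
$$|\mathcal T|\le J\left[\binom{\lceil4\tau\rceil-1+d}d+9^d\right]\le J\left[\Big(\frac{5e\tau}d\Big)^d+9^d\right]\le J\Big(\frac{23\tau}d\Big)^d.$$
By Lemma 3.4, this is at most $(C\sqrt{R\tau}/d)^d$.

**The case $\tau>R$.** Put $k=\lceil12\kappa\rceil$. Then $|\mathcal T|\le\binom{k-1+d}d\le(e(1+12\kappa/d))^d$.

For $|t|\le r$, the Taylor polynomial of degree $k-1$ approximates $e^t$ within $e^r(er/k)^k$. Matching gives $Z_v(0)=Z_w(0)$, and $Z_w\ge e^{-r}Z_w(0)$ on $B(r)$. So the relative error is at most $2e^{2r}(er/k)^k$.

Let $b=e\tau/R$. From $e\ln b\le2\sqrt b$ we get $\kappa/R=b/(e\ln b)\ge\sqrt b/2$, and so $k/(er)\ge\sqrt b$. The relative error is thus at most
$$2e^{4R}b^{-6\kappa}=2e^{4R-6\tau}\le2e^{-2\tau}\le\varepsilon.$$

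**Running time.** For fixed $d$, Lines 2 and 3 involve $O(R^d)$ lattice points. Each membership test for a cell takes $O(|P|)$ operations. Line 5 is Fact A.1. ∎

### B.6 Proof of Theorem 3.7

**Part (a).** The upper bound is Theorem 3.6. Theorem 3.3 and $N\ge1$ give $1+\kappa/d\le721N^{1/d}$.

For the fixed-dimension formulas, note that $\tau=\Theta_d(\lambda)$. As a function of $\tau$, the quantity $\kappa$ is nondecreasing and $\kappa/\tau$ is nonincreasing. So replacing $\tau$ by $\lambda$ in (1) changes $\kappa$ by a factor $\Theta_d(1)$. Finally, $\kappa\ge1$.

**Part (b), upper bound.** The function $H$ is increasing and concave with $H(0^+)=0$, so $H(ts)\le tH(s)$ for $t\ge1$. Also $\ln\binom{d+k}d\le H(k)$. Both terms of the minimum are at least $1$.

Lemma A.4 gives $\ln N\lesssim R+\lambda$. If $\tau>R$, Section B.5 gives $\ln N\le H(12\kappa)\le12H(\kappa)$. If $\tau\le R$, then $\kappa\ge\tau\ge d$, and part (a) gives $\ln N\lesssim d\ln(1+\kappa/d)\le H(\kappa)$.

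**Part (b), lower bound.** Put
$$\mathcal L=1+\ln N,\qquad \ell=\ln(1+d/R),\qquad s=\lambda/\ell.$$
With $d'=\min\{d,\lfloor R/16\rfloor\}$, Lemma 3.2(a) gives $N\ge2^{d'}$, which is trivial if $d'=0$. Hence
$$\mathcal L\gtrsim\min\{d,R\}.\tag{10}$$

Suppose first that $R\ge d$ or $s\ge d$. Then $\mathcal L\gtrsim d$, by (10) in the first case and by Lemma 3.2(d) with $j=d$, $m=1$ in the second. By part (a),
$$H(\kappa)\le d\ln(1+\kappa/d)+d\le\ln N+O(d)\lesssim\mathcal L.$$

Now suppose that $R<d$ and $s<d$. Then $\tau=R+\lambda$, $\ell\ge\ln2$, and $\mathcal L\gtrsim R$. It suffices to show that $\mathcal L\gtrsim\lambda$ or $\mathcal L\gtrsim H(\kappa)$.

If $s<1$, take $j=1$ and $m=\lfloor1/\varepsilon\rfloor-1$. Then $1\le m<d/R$ and $\ln(1+m/R)\le\lambda$. Lemma 3.2(d) gives $N\ge\lfloor1/\varepsilon\rfloor$, so $\mathcal L\ge\lambda$.

If $s\ge1$, take $j=\lfloor s\rfloor$ and $m=\lfloor d/j\rfloor$. Then $j\ln(1+jm/R)\le s\ell=\lambda$, and $m+1\ge\max\{2,d/s\}\ge\sqrt{1+d/s}$. Lemma 3.2(d) gives
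$$\mathcal L\ge\tfrac s4\ln(1+d/s).\tag{11}$$
There are two subcases.

- If $s\le\sqrt{dR}$, then $\ln(1+d/s)\ge\ell/2$, and (11) gives $\mathcal L\ge\lambda/8$.
- If $s>\sqrt{dR}$, then $s>R$ and $e\tau/R=e+es\ell/R\ge1+\sqrt{d/R}\ge e^{\ell/2}$. Hence $\kappa\le2\tau/\ell=2s+2R/\ell\le5s$. Since $s<d$, (11) gives
$$H(\kappa)\le5H(s)\le5s\big(1+\ln(1+d/s)\big)\lesssim\mathcal L.$$

This proves (b).

For constant $\varepsilon$ we have $\kappa\asymp\sqrt{R\min\{d,R\}}$. The minimum in (b) then has order $d\ln(1+R/d)$ when $d\le R$, and order $R\asymp d\ln(1+R/d)$ when $d>R$. This is the formula stated in Section 1.1. ∎
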